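# From Network Norms to Training Cost: The Sharp Order of the Optimization Gap in ResNet Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** End-to-end error bounds for diffusion models contain a term for the optimization gap of training, which is usually left unestimated. We determine how small this term can be made for the spectrally bounded ResNet score networks of Huang, Jiang and Wu, with ReLU activation and any fixed depth. Training may use $e^q$ adaptively chosen averages over the data, each accurate to $e^{-q}$. This statistical query model contains gradient methods with inexact gradients. For smooth data in dimension $d$ whose score the network can represent, the smallest worst-case gap is $d/q^{5/2}$, up to logarithmic factors. The lower bound holds for strongly log-concave data with condition number below $1.03$ and a single residual block. In this model, total variation error $\varepsilon$ costs $\exp((d/\varepsilon^2)^{2/5})$, up to logarithms in the exponent, although an exact empirical risk minimizer needs only polynomially many samples. An explicit algorithm attains this cost in running time. It improves on the exponent $d^{1/2}$, which is optimal without the network assumption.

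## 1. Introduction

Diffusion models generate data by learning to undo a noising process [2, 3]. Their use has two stages.

- *Training.* A network is fitted to the scores of the noisy data laws by minimizing a denoising loss.
- *Sampling.* The fitted network drives a discretized reverse-time equation started from Gaussian noise.

Huang, Jiang and Wu [1] analyze both stages for residual networks with bounded spectral norms. Their total variation bound has terms for truncation, discretization and generalization. It also contains the square root of the optimization gap, the amount by which the trained network misses the minimum of the empirical loss. They leave the estimation of this gap open.

It is known that score learning can be hard for Gaussian pancake distributions [7]. It is also known that a general well-conditioned log-concave law requires $d^{\Theta(\sqrt d)}$ samples [9]. Neither fact settles the favorable case, in which the data are smooth, a network with small norms represents the score, and polynomially many samples suffice. We solve this case in the statistical query model.

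- We prove that the optimal worst-case gap is $dq^{-5/2}$ up to logarithmic factors, where $e^q$ bounds the number and the inverse precision of the queries. The exponent is the same at every fixed depth. With a polynomial budget, a gap of order $d/(\log d)^{5/2}$ remains.
- We prove that the optimal sampling error is $\min\{1,\sqrt d\,q^{-5/4}\}$ up to logarithmic factors, and that it tends to one if $q=o(d^{2/5})$. Least squares over polynomials attains the upper bound in time $e^{O(q)}$.

The exponent has a short explanation. A budget $q$ reveals the data down to noise variance about $1/q$. At smaller noise, a Lipschitz score can still hide a squared error $d/q$, but a norm-bounded ReLU network can hide only $d/q^{3/2}$. This error is paid over a time interval of length $1/q$.

Section 2 discusses earlier work, and Section 3 describes the model. Section 4 states the results, Section 5 proves them, and Section 6 concludes. The preliminary lemmas are proved in the Appendix.

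**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. The standard Gaussian law and its density are $\gamma$, and $H_\beta$ are its orthonormal Hermite polynomials. Constants $c,C>0$ depend only on the parameters $K,L,B_\Theta$ introduced below, and $d$ is always larger than such a constant. We often use
$$
\|v\|_\mu\le \|v\|_\nu+\mathrm{Lip}(v)\,W_2(\mu,\nu). \tag{1}
$$

## 2. Related Works

### 2.1. Sampling and Generalization Bounds

Chen et al. [4] bound the sampling error by the integrated score error. Statistical guarantees such as [5, 6] control that error for an exact minimizer of the empirical loss. The bound in [1] allows inexact minimizers, at the price of the term studied here.

### 2.2. Hardness of Score Learning

Song [7] proves cryptographic hardness of score estimation for Gaussian pancakes, which are far from log-concave. Wang [8] bounds the query tolerance needed to estimate the scores of laws with hidden structure. Statistical queries are due to Kearns [12], and their relation to gradient methods is developed in [13].

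Our lower bound uses the hidden directions of Diakonikolas, Kane and Stewart [14]. Products of small periodic perturbations of a Gaussian appear in [9]. We confine each perturbation to about one wavelength, which lets a ReLU block represent its score with bounded norms. The representation uses standard ridge integrals and sampling of neurons [17, 18].

### 2.3. Moments and Smoothness

The closest work is that of Baliga [9]. On essentially our smoothness class, with no network assumption, he shows that $k$ moments determine a law to KL error $d/k^2$. He also shows that constant total variation error costs $d^{\Theta(\sqrt d)}$ samples and operations. Our Lemma 4.3 adapts heat-flow arguments from that paper; see also [10, 11]. Polynomial score regression was used earlier for Gaussian mixtures [19].

Bourdaud and Meyer [15] and Oswald [16] showed that $f\mapsto f_+$ preserves $L^2$ Sobolev smoothness of order below $3/2$. We apply this one-dimensional fact along Hamiltonian trajectories of the unknown data law.

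## 3. Score-based diffusion models

### 3.1. Forward process, loss and sampler

The forward process is $dx_t=-x_t\,dt+\sqrt2\,d\mathrm B_t$ with $x_0\sim p$ on $\mathbb R^d$. Let $p_t$ be its law and $s_t=\nabla\log p_t$. With $z\sim\gamma$, put
$$
a_t=e^{-t},\qquad \sigma_t^2=1-e^{-2t},\qquad P_tf(x)=\mathbb E f(a_tx+\sigma_tz).
$$
We fix $T=\lceil2\log d\rceil$, $h=d^{-4}$, $N=T/h$ and $t_j=jh$. These choices make truncation and discretization negligible.

As in [1], the score network is $s_\Theta(t,x)=z^L$, where
$$
z^0=x,\qquad z^l=z^{l-1}+W^l\psi\big(V^lz^{l-1}+U^le(t)\big),\quad 1\le l\le L .
$$
Each block has $n$ neurons, $\psi(r)=r_+$, and $e$ is a time embedding. The parameter set $\Omega_\Theta$ consists of all weights with $\|U^l\|,\|V^l\|,\|W^l\|\le B_\Theta$. Every $s_\Theta(t,\cdot)$ is $(1+B_\Theta^2)^L$-Lipschitz.

Given independent samples $x^{(1)},\dots,x^{(S)}$ from $p$, define
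$$
\ell_{N,S}(\Theta)=\frac hS\sum_{i=1}^S\sum_{j=1}^N\mathbb E_z\Big|s_\Theta\big(t_j,a_{t_j}x^{(i)}+\sigma_{t_j}z\big)+\frac z{\sigma_{t_j}}\Big|^2,
\qquad
\mathrm{gap}(\Theta)=\ell_{N,S}(\Theta)-\min_{\Omega_\Theta}\ell_{N,S}.
$$
In this normalization the optimization term of [1] is $\sqrt{\mathrm{gap}(\Theta)}$. We use right endpoints because the conditional score is undefined at $t=0$. For any field $s$, the population loss equals a constant plus
$$
\mathcal E_p(s)=h\sum_{j=1}^N\|s(t_j,\cdot)-s_{t_j}\|_{p_{t_j}}^2 .
$$
The Euler–Maruyama sampler starts from $y_N\sim\gamma$ and iterates
$$
y_{j-1}=y_j+h\big(y_j+2s(t_j,y_j)\big)+\sqrt{2h}\,z_j
$$
with independent $z_j\sim\gamma$. The law of $y_0$ is denoted by $\check p_s$.

### 3.2. Training algorithms

**Definition 3.1.** An *algorithm with budget $q$* makes at most $e^q$ queries, which may be adaptive and randomized. A query is a measurable function $\phi:\mathbb R^d\to[-1,1]$. An oracle answers with any number within $e^{-q}$ of $S^{-1}\sum_i\phi(x^{(i)})$. We assume $S\ge e^{3q}$, so that the sampling noise is below the tolerance.

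For example, consider $M$ full-batch gradient steps on $P$ parameters. Suppose each coordinate of the per-sample gradient is clipped to $[-G,G]$ and its average is computed to within $\delta$. This is an algorithm with budget $\log\max\{MP,G/\delta\}$, whatever the loss, initialization or update rule.

## 4. Main results: The cost of training score networks

### 4.1. Assumptions and preliminary results

Fix $K\ge1$. Let $\mathcal P_\alpha$ be the set of laws satisfying the following conditions.

- **(H1)** The density $p$ is positive and $C^2$, $|\mathbb Ex_0|\le\sqrt d$, and $\|\nabla^2\log p_t(x)+I\|\le Ke^{-2t}$ for all $t\ge0$ and all $x$.
- **(H2)** Some $\Theta\in\Omega_\Theta$ satisfies $\mathcal E_p(s_\Theta)\le\alpha^2$.

The upper bounds on $\mathcal E_p$ and on the sampling error hold for every width and every embedding. The lower bounds use the *reference architecture*: any fixed $L\ge1$ and $B_\Theta\ge3$, with $n=d^6$ and $e(t)=d\,(1,t)$.

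**Remark 4.1.** Condition (H1) is a form of the Lipschitz-score assumption of [1] that is uniform in the horizon. After centering, it holds for well-conditioned log-concave laws, and also for the multimodal laws treated in [9, Lemma 12]. We do not adopt the bounded-support and conditional-score assumptions of [1]. The latter fails as $t\downarrow0$, since the conditional score is $-z/\sigma_t$.

**Lemma 4.1 (Estimates for the diffusion).** Assume (H1). For $t\ge0$ and $0\le u\le1$:

1. The score $s_t$ is $C$-Lipschitz, $|s_t(x)|\le C(\sqrt d+|x|)$, and $\mathbb E\exp(|x_t|^2/(Cd))\le2$.
2. $W_2(p_t,p_{t+u})\le Cu\sqrt d$.
3. With $\Psi(y)=y+2u(y+s_{t+u}(y))$, we have $\|s_{t+u}-e^uP_u(s_t\circ\Psi)\|_{p_{t+u}}\le C\sqrt d\,u^{3/2}$.
4. Every field $s$ satisfies $\mathrm{TV}(\check p_s,p)\le C\big(\sqrt{\mathcal E_p(s)}+d^{-1}\big)$.

**Lemma 4.2 (Empirical and population gaps).** Under (H1), the reference architecture satisfies
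$$
\mathbb E\sup_{\Theta}\Big|\mathrm{gap}(\Theta)-\mathcal E_p(s_\Theta)+\min_{\Theta'}\mathcal E_p(s_{\Theta'})\Big|\le Cd^6S^{-1/2}.
$$

In particular, with $S=d^{16}$ samples an exact minimizer generates every $p\in\mathcal P_{1/d}$ with expected total variation error at most $C/d$.

**Lemma 4.3 (Noise removes high degrees; after [9, 10]).** Let $p,p'$ satisfy (H1), let $k\ge1$, and let $0<\tau\le1$.

1. If $\sum_{|\beta|\le k}(\mathbb E_pH_\beta-\mathbb E_{p'}H_\beta)^2\le e^{-2k}$, then $\mathrm{KL}(p_\tau\|p'_\tau)\le Cd^2\exp(-ck\tau/\log d)$.
2. For $f\in L^2(p_{t+\tau})$, the distance in $L^2(p_t)$ from $P_\tau f$ to the polynomials of degree at most $k$ is at most $e^{-ck\tau}\|f\|_{p_{t+\tau}}$.

### 4.2. The cost of training: Learning perspective

From now on, $\log d\le q\le d/40$.

We first define the hard instances. Put $\lambda=\sqrt{20q}$ and $m=\lfloor d/2\rfloor$. Fix $\chi\in C_c^\infty((1,2))$ with $\chi\ge0$ and $\int\chi=1$. For an orthonormal frame $\mathbf u=(u_1,\dots,u_m)$, let
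$$
w(r)=\frac{\eta}{\lambda^2}\int\chi(\xi)\sin(\lambda\xi r)\,d\xi,
\qquad
p^{\mathbf u}(x)=\gamma(x)\prod_{i=1}^m\big(1+w(u_i\cdot x)\big). \tag{2}
$$
Here $\eta>0$ is a small absolute constant. Since $w$ is odd and small, $p^{\mathbf u}$ is a probability density.

**Lemma 4.4 (Hard instances).**

1. The law $p^{\mathbf u}$ satisfies (H1) with $1/100$ in place of $K$. In particular, $0.99I\preceq-\nabla^2\log p^{\mathbf u}\preceq1.01I$.
2. For the reference architecture, $p^{\mathbf u}\in\mathcal P_{1/d}$, and one nonzero block suffices.
3. If $\mathbf u$ is uniformly random and $|\phi|\le1$, then $\mathbb E_{\mathbf u}|\mathbb E_{p^{\mathbf u}}\phi-\mathbb E_\gamma\phi|\le e^{-4q}$.

The next lemma limits how much any network of the class can hide at small noise.

**Lemma 4.5 (Small noise levels carry little information).** Assume (H1), and let $0\le t\le\tau\le e^{-4}$. For $\Theta\in\Omega_\Theta$, put
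$$
\epsilon_t=\|s_\Theta(t,\cdot)-s_t\|_{p_t},\qquad \omega(\tau)=\sqrt d\,\tau^{3/4}\log^L(1/\tau).
$$
Then
$$
\|s_t-P_\tau s_t\|_{p_t}+\|s_t-s_\tau\|_{p_t}\le C\big(\epsilon_t+\omega(\tau)\big).
$$

**Theorem 4.6 (Optimization gap).**

1. There is an oracle such that the output $\hat s$ of every algorithm with budget $q$ satisfies
$$
\mathbb E\,\mathcal E_{p^{\mathbf u}}(\hat s)\ge c\,d\,q^{-5/2},
$$
where $\mathbf u$ is uniformly random. The output need not be a network.
2. For every width, embedding and $\alpha$, there is an algorithm with budget $q$ that returns $\hat\Theta\in\Omega_\Theta$ with the following property. For every $p\in\mathcal P_\alpha$ and every oracle, with probability at least $1-e^{-q}$,
$$
\mathcal E_p(s_{\hat\Theta})\le C\big(\alpha^2+d\,q^{-5/2}(\log d)^{2L+8}\big). \tag{3}
$$
3. For the reference architecture and $q\ge6\log d$,
$$
c\,d\,q^{-5/2}\le\inf_{\text{algorithms}}\ \sup_{p\in\mathcal P_{1/d},\ \text{oracles}}\mathbb E\,\mathrm{gap}(\hat\Theta)\le C\,d\,q^{-5/2}(\log d)^{2L+8}.
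$$
The infimum is over algorithms with budget $q$ and output in $\Omega_\Theta$.

### 4.3. The cost of training: Sampling perspective

A large loss does not by itself imply poor samples. The next theorem shows that here it does.

**Theorem 4.7 (Sampling error).**

1. With the oracle of Theorem 4.6(1), every law $\hat p$ returned by an algorithm with budget $q$ satisfies
$$
\mathbb E\,\mathrm{TV}(\hat p,p^{\mathbf u})\ge c\min\{1,\sqrt d\,q^{-5/4}\}.
$$
If $q=o(d^{2/5})$, the left side tends to $1$ as $d\to\infty$.
2. There is an explicit algorithm with budget $q$ that returns a polynomial field $\hat s$ with the following property. For every architecture, every $\alpha$, every $p\in\mathcal P_\alpha$ and every oracle, with probability at least $1-e^{-q}$,
$$
\mathrm{TV}(\check p_{\hat s},p)\le C\big(\alpha+\sqrt d\,q^{-5/4}(\log d)^{L+4}\big).
$$
With $S=\lceil e^{3q}\rceil$, training and sampling take $e^{O(q)}$ arithmetic operations.

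**Remark 4.2.** Take the reference architecture and $d^{-1/2}\le\varepsilon\le c$. The least budget that achieves error $\varepsilon$ on $\mathcal P_{1/d}$ is $(d/\varepsilon^2)^{2/5}$, up to powers of $\log d$. Once the optimal value of $\sqrt{\mathrm{gap}}$ is below one, it matches the optimal sampling error up to such powers.

**Remark 4.3 (Comparison with prior work).** Without (H2), both the sample size and the running time at constant error are $d^{\Theta(\sqrt d)}$ [9]. Assumption (H2) reduces the sample size to a polynomial. It reduces the statistical query cost only to $\exp(d^{2/5+o(1)})$. Unlike [7], our lower bound is restricted to a query model. In return it needs no complexity assumption, holds for log-concave data, and has a matching algorithm.

## 5. Proofs

### 5.1. Proof of results in Section 4.2

**Proof of Lemma 4.4.**

**Step 1. The score.** Let
$$
\Phi(\rho,v)=\int\chi(\xi)e^{-v\xi^2/2}\sin(\xi\rho)\,d\xi .
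$$
Integration by parts in $\xi$ gives, for all $\beta,M$ and $v\ge-7$,
$$
|\partial^\beta\Phi(\rho,v)|\le C_{\beta,M}(1+|\rho|)^{-M}e^{-v/4}. \tag{4}
$$
The density $p_t^{\mathbf u}$ is given by (2) with $w$ replaced by $P_tw(r)=\eta\lambda^{-2}\Phi(\lambda a_tr,\lambda^2\sigma_t^2)$. Its score is
$$
s_t^{\mathbf u}(x)=-x+\sum_{i=1}^m g_t(u_i\cdot x)\,u_i,\qquad g_t=\partial_r\log(1+P_tw). \tag{5}
$$
By (4), $|g_t'|\le C\eta e^{-2t}$. The mean of $p^{\mathbf u}$ has norm at most $\sqrt m\,\|w\|_\infty$. This proves part 1 for small $\eta$.

**Step 2. A ridge representation.** We have $g_t(r)=\lambda^{-1}G(\lambda r,\lambda^2t)$, where
$$
G(\rho,v)=\frac{\eta a\,\partial_1\Phi(a\rho,\lambda^2(1-a^2))}{1+\eta\lambda^{-2}\Phi(a\rho,\lambda^2(1-a^2))},\qquad a=e^{-v/\lambda^2}.
$$
Multiply $G$ by a cutoff in $v$ that equals one on $[0,\lambda^2]$, is supported in $[-1,2\lambda^2]$, and has derivatives bounded uniformly in $\lambda$. Call the product $\tilde G$.

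On this support, $a\in[e^{-2},e]$ and $\lambda^2(1-a^2)\ge\max\{-7,cv-C\}$. The $v$-derivatives of $a$ and of $\lambda^2(1-a^2)$ are bounded uniformly in $\lambda$. By (4), each Schwartz seminorm of $\tilde G$ is therefore $O(\eta)$, uniformly in $\lambda$. The cutoff changes $g_t$ only for $t\ge1$, and there by at most $Ce^{-\lambda^2/5}$.

Fourier inversion in polar coordinates, with suitable normalization, gives
$$
\tilde G(y)=\int_{\mathbb S^1}k_\nu(\nu\cdot y)\,d\nu,\qquad
k_\nu(b)=\operatorname{Re}\int_0^\infty\widehat{\tilde G}(\xi\nu)e^{i\xi b}\xi\,d\xi .
$$
Three integrations by parts show that $|k_\nu''(b)|\le C\eta(1+|b|)^{-3}$. Since $k_\nu$ vanishes at $-\infty$, we have $k_\nu(y)=\int k_\nu''(b)(y-b)_+\,db$.

Let $\kappa\le C\eta\le1$ be the total mass of $(1+|b|)|k_\nu''(b)|\,db\,d\nu$. Draw $(\nu,b)$ from the normalized measure, and put $\theta=(\nu,-b)/(1+|b|)$ and $\varsigma=\operatorname{sign}k_\nu''(b)$. Then $|\theta|\le1$. The homogeneity of ReLU gives
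$$
\lambda^{-1}\tilde G(\lambda r,\lambda^2t)=\kappa\,\mathbb E\big[\varsigma\,(\theta_1r+\theta_2\lambda t+\theta_3/\lambda)_+\big].
$$

**Step 3. The network.** Replace this expectation by an average of $J=d^5$ independent copies. The mean squared error at $(t,r)$ is at most $(r^2+\lambda^2t^2+1)/J$. Substituting the average for $g_t$ in (5), some realization gives a field $s$ with
$$
\mathcal E_{p^{\mathbf u}}(s)\le CmT\big(\lambda^2T^2/J+e^{-2\lambda^2/5}\big)\le d^{-2}.
$$
Use one neuron for each direction $u_i$ and each copy $(\varsigma,\theta)$. Its row of $V$, row of $U$ and column of $W$ are, respectively,
$$
J^{-1/2}\theta_1u_i^\top,\qquad J^{-1/2}d^{-1}(\theta_3/\lambda,\ \theta_2\lambda),\qquad J^{-1/2}\kappa\varsigma u_i .
$$
The three resulting matrices have norm at most one, because the $u_i$ are orthonormal and $m\lambda^2\le d^2$. Append $2d$ neurons computing $-2x=-2\psi(x)+2\psi(-x)$. Then $\|V\|^2\le3$, $\|W\|^2\le9$, and the width is at most $d^6$. Together with the skip connection, this block computes $s$. Setting the other blocks to zero proves part 2.

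**Step 4. A single query.** Insert the $m$ factors of (2) one at a time. Given $u_1,\dots,u_{i-1}$, the vector $u_i$ is uniform on the sphere of their orthogonal complement, whose dimension is $d'\ge d/2\ge\lambda^2$.

Put $w_u(x)=w(u\cdot x)$. The $i$th factor changes the mean of $\phi$ by $\langle\bar\phi,w_{u_i}\rangle$. The inner product is Gaussian on the complement, and $\bar\phi$ is obtained by integrating out the first $i-1$ coordinates. Thus $|\bar\phi|\le1$, and $\bar\phi$ does not depend on $u_i$.

For $\xi,\xi'\ge\lambda$ and unit vectors $u,u'$, we have $|\xi u\pm\xi'u'|^2\ge2\lambda^2(1-|u\cdot u'|)$. The Gaussian characteristic function then gives
$$
|\langle w_u,w_{u'}\rangle|\le\tfrac12e^{-\lambda^2(1-|u\cdot u'|)}.
$$
For independent uniform $u,u'$, we have $\mathbb Ee^{\lambda^2|u\cdot u'|}\le2e^{\lambda^4/(2d')}\le2e^{\lambda^2/2}$. With $\varsigma(u)=\operatorname{sign}\langle\bar\phi,w_u\rangle$, the Cauchy–Schwarz inequality yields
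$$
\mathbb E_u|\langle\bar\phi,w_u\rangle|=\langle\bar\phi,\mathbb E_u\varsigma(u)w_u\rangle\le\big(\mathbb E|\langle w_u,w_{u'}\rangle|\big)^{1/2}\le e^{-\lambda^2/4}.
$$
Summing over $i$ gives $me^{-5q}\le e^{-4q}$. ∎

**Proof of Lemma 4.5.** Put $r=\frac12-1/\log(1/\tau)\in[\frac14,\frac12)$. For a scalar- or vector-valued function on $\mathbb R$, let
$$
[g]^2=\iint\frac{|g(x)-g(y)|^2}{|x-y|^{1+2r}}\,dx\,dy .
$$

**Step 1. One neuron.** Let $f:\mathbb R\to\mathbb R$ be Lipschitz and equal to a single constant outside a bounded interval. We prove the estimate of [15] with an explicit constant:
$$
[(f_+)']\le C(\tfrac12-r)^{-1}[f']. \tag{6}
$$
Since $f_+=f+(-f)_+$, we may assume that the constant value of $f$ is nonpositive. Then $O=\{f>0\}$ is a disjoint union of bounded intervals $I$, and $g=f'$ has mean zero on each. Also $(f_+)'=g1_O$ almost everywhere, and
$$
[g1_O]^2\le[g]^2+\frac2r\sum_I\int_I g(x)^2\operatorname{dist}(x,\partial I)^{-2r}dx .
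$$
It suffices to bound each integral by $C(\frac12-r)^{-2}$ times the part of $[g]^2$ over $I\times I$. By scaling and symmetry, we may take $I=(0,1)$ and the weight $x^{-2r}$.

Let $J_i=(0,2^{-i})$ and $A_i=J_i\setminus J_{i+1}$. Let $b_i$ be the mean of $g$ on $J_i$, so that $b_0=0$. Let $E_i$ be the part of $[g]^2$ over $A_i\times J_i$. Jensen's inequality gives
$$
\int_{A_i}|g-b_i|^2\le4^{-ri}E_i .
$$
The mean of $g-b_i$ on $A_i$ is $b_i-b_{i+1}$. Hence, with $\vartheta=2^{r-1/2}$, the numbers $\mu_i=\vartheta^i|b_i|$ satisfy $\mu_{i+1}\le\vartheta\mu_i+\sqrt{2E_i}$. Young's convolution inequality gives $\sum\mu_i^2\le2(1-\vartheta)^{-2}\sum E_i$. Therefore
$$
\int_0^1g^2x^{-2r}dx\le4\sum E_i+2\sum\mu_i^2\le C(\tfrac12-r)^{-2}\sum E_i .
$$
The sets $A_i\times J_i$ are disjoint, so (6) follows.

**Step 2. The network along a curve.** Put $F=s_\Theta(t,\cdot)$. The quantity $[\cdot]^2$ adds over coordinates, and a matrix increases $[\cdot]$ by at most a factor equal to its spectral norm. Apply (6) to every neuron. For each Lipschitz curve $Y$ that equals a single constant outside a bounded interval, we obtain
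$$
[(F\circ Y)']\le\big(1+CB_\Theta^2\log(1/\tau)\big)^L[Y']. \tag{7}
$$
Neither the width nor the biases enter this bound.

**Step 3. A stationary curve.** Solve $X''=s_t(X)$ with $(X(0),X'(0))=(x,z)\sim p_t\otimes\gamma$. This Hamiltonian flow is global and preserves $p_t\otimes\gamma$. In particular, $\mathbb E|X'(\theta)|^2=d$ and $\mathbb E|X''(\theta)|^2\le Cd$ for all $\theta$.

Let $Y=x+\zeta\,(X-x)$, where $\zeta$ is a fixed smooth cutoff equal to one on $[-2,2]$ and supported in $[-3,3]$. Then
$$
\mathbb E[Y']^2\le C\,\mathbb E\int\big(|Y'|^2+|Y''|^2\big)\le Cd .
$$
For $R=F\circ Y$ and $0\le\delta\le1$,
$$
R(\theta+\delta)+R(\theta-\delta)-2R(\theta)=\int_0^\delta\big(R'(\theta+v)-R'(\theta-v)\big)\,dv .
$$
By Cauchy–Schwarz, the squared $L^2(d\theta)$ norm of this expression is at most $C\delta^{2+2r}[R']^2$. For $\theta\in[-1,1]$, its distribution does not depend on $\theta$. Hence (7) gives
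$$
\big\|F(X(\delta))+F(X(-\delta))-2F(x)\big\|_{L^2}\le C\sqrt d\,\delta^{1+r}\log^L(1/\tau).
$$
Take $\delta=\sigma_u$ with $u\le\tau$. Then $\delta^{1+r}\le C\tau^{3/4}$. Taylor's formula shows that $X(\pm\delta)$ is within $Cu\sqrt d$ of $a_ux\pm\sigma_uz$ in $L^2$. Since $F$ is Lipschitz, averaging over $z$ yields
$$
\|P_uF-F\|_{p_t}\le C\omega(\tau),\qquad 0\le u\le\tau . \tag{8}
$$

**Step 4. Passing to the score.** The field $v=s_t-F$ is $C$-Lipschitz. By Jensen's inequality, (1) and Lemma 4.1(2),
$$
\|P_uv\|_{p_t}\le\|v\|_{p_{t+u}}\le\epsilon_t+Cu\sqrt d .
$$
Together with (8), this gives $\|s_t-P_us_t\|_{p_t}\le C(\epsilon_t+\omega(\tau))$ for all $u\le\tau$.

Now take $u=\tau-t$ in Lemma 4.1(3). Since $|e^us_t(\Psi(y))-s_t(y)|\le Cu(\sqrt d+|y|)$, we get $\|s_\tau-P_us_t\|_{p_\tau}\le Cu\sqrt d$. By (1), the same bound holds under $p_t$. The triangle inequality finishes the proof. ∎

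**Proof of Theorem 4.6.**

**Step 1. The oracle.** Answer $\mathbb E_\gamma\phi$ whenever this is allowed, and the empirical mean otherwise. Fix the random seed of the algorithm. Let $s^0$ be its output when all answers are Gaussian means. The queries in that run do not depend on $\mathbf u$ or on the data.

Call $\mathbf u$ *good* if $|\mathbb E_{p^{\mathbf u}}\phi-\mathbb E_\gamma\phi|\le e^{-q}/2$ for all these queries. Lemma 4.4(3) and Markov's inequality bound the probability of the complement. Given $\mathbf u$, Hoeffding's inequality shows that all the empirical means are within $e^{-q}/2$ of their expectations, except with probability $2e^q\exp(-e^q/8)$. Hence
$$
\mathbb P(\mathbf u\text{ is not good})\le2e^{-2q},\qquad
\mathbb P(\hat s\ne s^0\mid\mathbf u)\le e^{-2q}\ \text{ for good }\mathbf u. \tag{9}
$$

**Step 2. The error of a fixed field.** Fix a grid time $t\le\lambda^{-2}$, and draw $x\sim p_t^{\mathbf u}$. Let $v$ be the component of $s_t^{\mathbf u}(x)$ orthogonal to $x$. Let $R_x$ be the orthogonal map that fixes $x$ and equals $-I$ on $x^\perp$.

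The map $(\mathbf u,x)\mapsto(R_x\mathbf u,x)$ preserves the joint law, because it preserves every $u_i\cdot x$. It sends $v$ to $-v$. Moreover,
$$
|s^0(t,x)-s_t^{\mathbf u}(x)|^2\ge|v|^2\,1\{s^0(t,x)\cdot v\le0\},
$$
and $\mathbb E[|v|^2\mid\mathbf u]$ does not depend on $\mathbf u$. Therefore
$$
\mathbb E\big[1_{\rm good}\,|s^0(t,x)-s^{\mathbf u}_t(x)|^2\big]\ge(\tfrac12-2e^{-2q})\,\mathbb E|v|^2 .
$$

Let $x_\perp$ be the component of $x$ orthogonal to the frame. By (5) and Cauchy–Schwarz,
$$
|v|^2\ge\frac{|x_\perp|^2}{|x|^2}\sum_{i=1}^m g_t(u_i\cdot x)^2 .
$$
The event $|u_i\cdot x|\le1/(2\lambda)$ has probability at least $c/\lambda$. On this event $g_t(u_i\cdot x)\ge c/\lambda$, since $\partial_1\Phi\ge c$ on $[-\frac12,\frac12]\times[0,2]$. Conditionally on it, the other coordinates keep their law, so $|x_\perp|^2/|x|^2\ge c$ with probability at least $1/2$. Thus $\mathbb E|v|^2\ge cd\lambda^{-3}$.

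The grid times in $(0,\lambda^{-2}]$ have total weight at least $\lambda^{-2}/2$. With (9), this gives $\mathbb E\,\mathcal E_{p^{\mathbf u}}(\hat s)\ge cd\lambda^{-5}$, which is part 1.

**Step 3. Estimating moments.** For the upper bound, put
$$
k=\lfloor c_1q/\log d\rfloor,\qquad \tau=C_1(\log d)^3/q ,
$$
where $c_1$ is chosen small and then $C_1$ large. If $\tau>e^{-4}$, return $\Theta=0$. Its error is at most $CTd$, which satisfies (3) in this range.

Otherwise consider all monomials of degree at most $2k$. Their number and their second moments are at most $d^{Ck}$, by Lemma 4.1(1). Clip each monomial to $[-e^{q/2},e^{q/2}]$, divide by $e^{q/2}$, and query it. By Hoeffding's inequality, with probability at least $1-e^{-q}$ all these moments are obtained to within
$$
2e^{-q/2}+d^{Ck}e^{-q/2}\le \tfrac12e^{-q/3}. \tag{10}
$$
Round the estimates to a finite grid, keeping the total error below $e^{-q/3}$. Choose any $p'\in\mathcal P_\alpha$ whose moments are within $e^{-q/3}$ of the estimates, and return $\hat\Theta$ with $\mathcal E_{p'}(s_{\hat\Theta})\le\alpha^2$. If there is no such $p'$, return $0$. On the event (10), the true law is a candidate.

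**Step 4. Comparing the two laws.** On this event, the Hermite moments of $p$ and $p'$ up to degree $k$ differ in $\ell^2$ by at most $d^{Ck}e^{-q/3}\le e^{-k}$. Lemma 4.3(1), data processing and Pinsker's inequality give $\mathrm{TV}(p_t,p'_t)\le d^{-20}$ for all $t\ge\tau$.

Let $s'_t$ be the score of $p'_t$, and put $v=s_t-s_t'$. Integration by parts gives
$$
\|v\|_{p_t}^2=(\mathbb E_{p'_t}-\mathbb E_{p_t})\,[\nabla\cdot v+v\cdot s_t'] .
$$
The integrand is bounded by $C(d+|x|^2)$. A maximal coupling and Cauchy–Schwarz therefore give
$$
\|s_t-s'_t\|_{p_t}^2+W_2^2(p_t,p'_t)\le Cd\sqrt{\mathrm{TV}(p_t,p'_t)}\le d^{-4},\qquad t\ge\tau. \tag{11}
$$
Let $\epsilon'_t=\|s_{\hat\Theta}(t,\cdot)-s'_t\|_{p'_t}$, and let $\epsilon_t$ be the error of a network satisfying (H2) for $p$. For $t\ge\tau$, (1) and (11) give
$$
\|s_{\hat\Theta}(t,\cdot)-s_t\|_{p_t}\le\epsilon_t'+Cd^{-2}.
$$
For $t<\tau$, write
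$$
s_{\hat\Theta}(t,\cdot)-s_t=\big(s_{\hat\Theta}(t,\cdot)-s'_t\big)+(s'_t-s'_\tau)+(s'_\tau-s_\tau)+(s_\tau-s_t).
$$
Each term is $C$-Lipschitz. The laws $p_t,p'_t,p_\tau$ are within $C\omega(\tau)$ of one another in $W_2$. By (1), (11) and Lemma 4.5, applied to both $p$ and $p'$, the norm of the sum in $L^2(p_t)$ is at most $C(\epsilon_t+\epsilon'_t+\omega(\tau))$.

Squaring and summing over the grid gives
$$
\mathcal E_p(s_{\hat\Theta})\le C\big(\alpha^2+\tau\,\omega(\tau)^2+Td^{-4}\big).
$$
Since $\tau\ge1/d$, this proves (3).

**Step 5. The empirical gap.** If $q\ge6\log d$, the bound in Lemma 4.2 is at most $Cd^{-3}$. On $\mathcal P_{1/d}$, the minimum of $\mathcal E_p$ is at most $d^{-2}$. Every reference network satisfies $\mathcal E_p(s_\Theta)\le d^3$, so the failure event in part 2 contributes at most $d^{-3}$ in expectation. These quantities are negligible compared with $dq^{-5/2}\ge d^{-3/2}$. Part 3 now follows from parts 1 and 2 and Lemma 4.4(2). ∎

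### 5.2. Proof of results in Section 4.3

**Proof of Theorem 4.7.**

**Step 1. Distance from the Gaussian.** Put $\Delta=\mathrm{TV}(p^{\mathbf u},\gamma)$ and $\nu=\mathbb E_\gamma w^2$. By rescaling, $c\lambda^{-5}\le\nu\le C\lambda^{-5}$ and $\|w\|_\infty^2\le C\lambda\nu$. We claim that
$$
1-\Delta\le e^{-m\nu/16},\qquad \Delta\ge c\min\{1,\sqrt{m\nu}\}. \tag{12}
$$
The first bound follows from $1-\Delta\le(\mathbb E_\gamma\sqrt{1+w})^m$ and $\sqrt{1+w}\le1+w/2-w^2/16$.

For the second, let $m'=\min\{m,\lfloor1/(4\nu)\rfloor\}$ and $\theta=(m'\nu)^{-1/2}$. Then $\theta^2\|w\|_\infty^2\le C\lambda/m'\le1$. Since $w$ is odd,
$$
\mathbb E_\gamma\big[(1+w)e^{i\theta w}\big]=A+i\mu,\qquad 1-\frac1{2m'}\le A\le1,\qquad \frac{\theta\nu}2\le\mu\le\theta\nu .
$$
Thus $(A+i\mu)^{m'}$ has modulus at least $1/2$ and argument in $[c\sqrt{m'\nu},1]$. The test function $\sin\big(\theta\sum_{j\le m'}w(u_j\cdot x)\big)$ therefore has mean at least $c\sqrt{m'\nu}$ under $p^{\mathbf u}$. Its Gaussian mean is zero, so (12) holds.

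**Step 2. The lower bound.** Fix the random seed. As in (9), the output equals a fixed law $p^0$ except with probability $3e^{-2q}$. Let $A_{\mathbf u}=\{p^{\mathbf u}>\gamma\}$. For an independent frame $\mathbf u'$, Lemma 4.4(3) gives
$$
2\,\mathbb E\,\mathrm{TV}(p^0,p^{\mathbf u})\ge\mathbb E\big[p^{\mathbf u}(A_{\mathbf u})-p^{\mathbf u'}(A_{\mathbf u})\big]\ge\Delta-e^{-4q}.
$$
Together with (12) and $e^{-q}\le1/d$, this proves the stated lower bound.

Next take $M$ independent frames $\mathbf u^1,\dots,\mathbf u^M$. The sets $A_{\mathbf u^i}\setminus\bigcup_{j\ne i}A_{\mathbf u^j}$ are disjoint. By Lemma 4.4(3), the $i$th set has expected $p^{\mathbf u^i}$-mass at least $1-M(1-\Delta+e^{-4q})$. Their average $p^0$-mass is at most $1/M$. Hence
$$
\mathbb E\,\mathrm{TV}(p^0,p^{\mathbf u})\ge1-M(1-\Delta+e^{-4q})-1/M .
$$
If $q=o(d^{2/5})$, then $\Delta\to1$ by (12). Letting $d\to\infty$ and then $M\to\infty$ completes part 1.

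**Step 3. Polynomial approximation.** Take $k$ and $\tau$ as in the proof of Theorem 4.6. If $\tau>e^{-4}$, the zero field suffices. Otherwise let $\Pi s_t$ be the projection of $s_t$ in $L^2(p_t)$ onto polynomial fields of degree at most $k$. We apply Lemma 4.3(2) coordinatewise.

For $t\ge\tau$, Lemma 4.1(3) approximates $s_t$ by a field $P_\tau f$ with $|f(x)|\le C(\sqrt d+|x|)$. It follows that
$$
\|s_t-\Pi s_t\|_{p_t}\le C\sqrt d\,\big(\tau^{3/2}+e^{-ck\tau}\big).
$$
For $t<\tau$, Lemma 4.5 gives
$$
\|s_t-\Pi s_t\|_{p_t}\le C\big(\epsilon_t+\omega(\tau)+\sqrt d\,e^{-ck\tau}\big).
$$
Since $k\tau\ge c(\log d)^2$, we obtain $\mathcal E_p(\Pi s)\le C(\alpha^2+\tau\omega(\tau)^2+Td\tau^3)$. This is bounded by the right side of (3).

**Step 4. Computing the projection.** Let $\mathbf m(x)$ be the vector of monomials of degree at most $k$. Put $G=\mathbb E_{p_t}\mathbf m\mathbf m^\top$ and $b=\mathbb E_{p_t}D\mathbf m$, where $D\mathbf m$ is the Jacobian. Integration by parts gives
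$$
\Pi s_t=-(G^{-1}b)^\top\mathbf m .
$$
The entries of $G$ and $b$ are known linear combinations of moments of $p$ of degree at most $2k$. The absolute values of their coefficients sum to at most $d^{Ck}$. The algorithm substitutes the estimates (10) into this formula at every grid time, and returns zero if a matrix is singular.

To bound $G^{-1}$, let $Q$ be a polynomial of degree at most $k$. Expanding in Hermite polynomials conditionally on $x_0$ gives $\|\nabla Q\|_{p_t}^2\le k\sigma_t^{-2}\|Q\|_{p_t}^2$. At grid times $\sigma_t^2\ge h$, so every derivative of $Q$ has norm at most $d^{Ck}\|Q\|_{p_t}$. Take expectations in
$$
\partial^\beta Q(0)=\sum_{\beta'}\partial^{\beta+\beta'}Q(x_t)\,\frac{(-x_t)^{\beta'}}{\beta'!}.
$$
By Cauchy–Schwarz, every coefficient of $Q$ is at most $d^{Ck}\|Q\|_{p_t}$ in absolute value. Thus $\|G^{-1}\|\le d^{Ck}$.

For small $c_1$, the estimated matrix is therefore invertible, and
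$$
\|\hat s(t,\cdot)-\Pi s_t\|_{p_t}\le d^{Ck}e^{-q/3}\le d^{-2}.
$$
Lemma 4.1(4) now gives the total variation bound. The operation count is at most $(S+N)d^{Ck}=e^{O(q)}$. ∎

## 6. Conclusion

For ReLU residual score networks with bounded spectral norms, we determined the worst-case optimization gap and sampling error of statistical query training, up to logarithmic factors. In this model, no general estimate can make the optimization term of [1] small at a cost below $\exp(cd^{2/5})$. This is true even for log-concave data and arbitrarily many samples.

The lower bound does not cover algorithms that inspect individual samples or use exact averages. Of our two algorithms, the one that returns a ResNet uses unrestricted computation after its queries, and the one with a running-time bound returns a polynomial. We do not know whether gradient descent on the ResNet itself attains the exponent $2/5$.

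## Appendix A. Proofs of the preliminary lemmas

**Proof of Lemma 4.1.** At $t_0=\frac12\log(2K)$, (H1) gives $-\nabla^2\log p_{t_0}\succeq I/2$. Gaussian concentration [20] gives the exponential moment at $t_0$. Jensen's inequality transfers it to $x_0=e^{t_0}\mathbb E[x_{t_0}\mid x_0]$, and hence to every $x_t$. The score is $(K+1)$-Lipschitz and has mean zero, which proves part 1.

The probability flow transports the laws $p_t$ with velocity $-(x+s_t)$. This velocity has $L^2(p_t)$ norm at most $C\sqrt d$, which proves part 2.

For $t\le t'\le t+1$, differentiating the convolution gives
$$
e^{t-t'}s_{t'}(x_{t'})=\mathbb E[s_t(x_t)\mid x_{t'}]. \tag{13}
$$
In $L^2$, this conditional expectation is at least as close to $s_t(x_t)$ as $s_t(x_{t'})$ is. The reverse drift $b_t(x)=x+2s_t(x)$ therefore satisfies
$$
\|b_t(x_t)-b_{t'}(x_{t'})\|_{L^2}\le C\sqrt{d(t'-t)}. \tag{14}
$$
Put $y=x_{t+u}$. Time reversal [21] gives
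$$
x_t=y+\int_t^{t+u}b_v(x_v)\,dv+\sqrt{2u}\,z,
$$
with $z\sim\gamma$ independent of $y$. By (14), $x_t$ is within $C\sqrt d\,u^{3/2}$ of $y+ub_{t+u}(y)+\sqrt{2u}\,z$ in $L^2$. Direct expansion shows the same for $\Psi(a_uy+\sigma_uz)$. Apply the Lipschitz map $s_t$, condition on $y$, and use (13). This proves part 3.

Finally, start the sampler from $p_T$. The Girsanov argument of [4] bounds the KL divergence from $p$ to its output law by
$$
\frac14\sum_j\int_{t_{j-1}}^{t_j}\mathbb E\big|b_t(x_t)-x_{t_j}-2s(t_j,x_{t_j})\big|^2dt\le2\mathcal E_p(s)+CdTh .
$$
Convexity gives $\mathrm{KL}(p_T\|\gamma)\le Cde^{-2T}$. Pinsker's inequality and data processing prove part 4. ∎

**Proof of Lemma 4.2.** We follow the covering argument of [1]. Measure parameters by their largest spectral norm. Induction over the blocks gives
$$
|s_\Theta(t,y)|\le C(|y|+dT),\qquad |s_\Theta(t,y)-s_{\Theta'}(t,y)|\le C(|y|+dT)\|\Theta-\Theta'\|.
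$$
Since $h\sum_j\sigma_{t_j}^{-1}\le CT$, the loss of a sample $x$ is Lipschitz in $\Theta$ with constant $CT(|x|+dT)^2$. The set $\Omega_\Theta$ is a norm ball of dimension at most $Cd^7$. By symmetrization and Dudley's inequality, the expected oscillation of $\ell_{N,S}-\mathbb E\ell_{N,S}$ over this ball is at most $CT^3d^2\sqrt{d^7/S}$. This oscillation dominates the supremum in the lemma. ∎

**Proof of Lemma 4.3.** Put $\kappa=Ke^{-2t}$ and $v=x+s_t$. Then $\|\nabla v\|\le\kappa$, and
$$
\frac d{dt}\mathbb E_{p_t}\phi_t=\mathbb E_{p_t}(\partial_t\phi_t-v\cdot\nabla\phi_t). \tag{15}
$$
For $t>0$, the derivatives used below are polynomials in $x$ and in posterior moments. They grow polynomially in $x$, locally uniformly in $t$. This justifies differentiation and integration by parts.

**Step 1. Large times.** The transition density relative to $\gamma$ is
$$
M_t(x,y)=\sigma_t^{-d}\exp\Big(\frac{2a_tx\cdot y-a_t^2(|x|^2+|y|^2)}{2\sigma_t^2}\Big),
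$$
and $\|M_t(x,\cdot)\|_\gamma^2\le(1-a_t^4)^{-d/2}e^{a_t^2|x|^2}$. Let $t_*=\log(Cd)$ with $C$ large. By Lemma 4.1(1),
$$
\|\mathbb E_p[g(x)M_{t_*}(x,\cdot)]\|_\gamma\le2\|g\|_p .
$$
For $t\ge t_*$, Jensen's inequality gives $(p_t/\gamma)(y)\ge\exp(-1-|y|^2/(8d))$. Hence $\|\gamma/p_t\|_\gamma\le C$. The same bounds hold for $p'$.

Let $\mu$ be $p-p'$, or $gp$ with $\|g\|_p=1$. Let $\mu_t$ be its forward evolution. The Hermite coefficients of $\mu_t/\gamma$ are $e^{-t|\beta|}\int H_\beta\,d\mu$. Gaussian hypercontractivity [20] states that $\|P_1f\|_{L^4(\gamma)}\le\|f\|_\gamma$. Together with Cauchy–Schwarz, it gives, for $t\ge t_*+1$,
$$
\int\frac{\mu_t^2}{p_t}+\int\frac{\mu_t^2}{p'_t}\le C\Big\|\frac{\mu_{t-1}}\gamma\Big\|_\gamma^2\le C\sum_{|\beta|\le k}\Big(\int H_\beta\,d\mu\Big)^2+Ce^{-2k(t-t_*-1)}. \tag{16}
$$

**Step 2. Proof of part 1.** We follow [9, Proposition 9] and may assume $p\ne p'$. With expectations under $p_t$, define
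$$
f=\log(p_t/p'_t),\qquad D=\mathbb Ef,\qquad J=\mathbb E|\nabla f|^2,\qquad A=J+\mathbb E\|\nabla^2f\|_{\rm HS}^2,\qquad \Xi=J/D .
$$
We have $\partial_tf=\Delta f+(s'_t+v)\cdot\nabla f$. Equation (15) and integration by parts give $D'=-J$ and
$$
J'=-2\,\mathbb E\|\nabla^2f\|_{\rm HS}^2+2J+4\,\mathbb E\big[\nabla f^\top(\nabla^2\log p'_t)\nabla f\big]\le-2A+4\kappa J .
$$
Since $\|\nabla^2f\|\le2\kappa$, the map $x-\delta\nabla f$ is a diffeomorphism when $0<\delta\le1/(4\kappa)$. The image of $p_t$ under it has nonnegative relative entropy with respect to $p'_t$. Expand this entropy by the change of variables formula. Use $\mathbb E[\Delta f+s'_t\cdot\nabla f]=-J$ and the bound $-\log(1-y)\le y+\frac{y^2}2(1+2|y|)$ for $|y|\le\frac12$. The result is
$$
0\le D-\delta J+\frac{\delta^2}2\big((1+4\kappa\delta)A+\kappa J\big).
$$
If $\Xi\ge8\kappa$, the choice $\delta=2/\Xi$ gives $A\ge J\Xi/2-5\kappa J$. Otherwise that inequality is trivial. Therefore
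$$
\Xi'=J'/D+\Xi^2\le14\kappa\,\Xi ,
$$
so $\Xi(t')\le e^{7K}\Xi(t)$ whenever $t'\ge t$.

Let $u=t_*+2$ and $\theta=e^{-7K}\tau/u$. Rescaling time gives $\int_0^\tau\Xi\ge\theta\int_0^u\Xi$. Since $\Xi=-(\log D)'$, this means
$$
D(\tau)\le D(0+)^{1-\theta}D(u)^\theta .
$$
By (16) and $\mathrm{KL}\le\chi^2$, we have $D(u)\le Ce^{-2k}$. Since $J\le Cd$, we also have $D(0+)\le Cd^2$. This proves part 1.

**Step 3. Proof of part 2.** The law $p_t$ itself satisfies (H1), so we may start at time zero. Let $g$ be orthogonal in $L^2(p)$ to all polynomials of degree at most $k$, with $\|g\|_p=1$. By density, we may assume that $g$ has polynomial growth. Put
$$
g_t=\mathbb E[g(x_0)\mid x_t=\cdot\,],\qquad \mathcal L=\Delta+s_t\cdot\nabla,\qquad V=\|g_t\|_{p_t}^2,\qquad Q=\|\nabla g_t\|_{p_t}^2 .
$$
Then $\partial_tg_t=\mathcal Lg_t+v\cdot\nabla g_t$. By (15) and Cauchy–Schwarz,
$$
V'=-2Q,\qquad Q'\le-2\|\mathcal Lg_t\|_{p_t}^2+2\kappa Q\le-2Q^2/V+2\kappa Q .
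$$
Thus $(Q/V)'\le2\kappa\,Q/V$. By (16), $V(t)=O(e^{-2kt})$ as $t\to\infty$, so $\limsup_{t\to\infty}Q/V\ge k$. It follows that $Q/V\ge e^{-K}k$ at all positive times. Consequently,
$$
\langle P_\tau f,g\rangle_p=\langle f,g_\tau\rangle_{p_\tau}\le\exp(-e^{-K}k\tau)\,\|f\|_{p_\tau}.
$$
Taking the supremum over $g$ proves part 2. ∎

## References

[1] J. Huang, Y. Jiang, C. Wu, From score learning to discretized sampling: an end-to-end generalization analysis of diffusion models, arXiv:2607.23226.

[2] J. Ho, A. Jain, P. Abbeel, Denoising diffusion probabilistic models, NeurIPS, 2020.

[3] Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, B. Poole, Score-based generative modeling through stochastic differential equations, ICLR, 2021.

[4] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. R. Zhang, Sampling is as easy as learning the score, ICLR, 2023.

[5] K. Oko, S. Akiyama, T. Suzuki, Diffusion models are minimax optimal distribution estimators, ICML, 2023.

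[6] S. Gupta, A. Parulekar, E. Price, Z. Xun, Improved sample complexity bounds for diffusion model training, NeurIPS, 2024.

[7] M. J. Song, Cryptographic hardness of score estimation, NeurIPS, 2024.

[8] R. Wang, Denoising is Stein: moment access and a resource hierarchy for learning hidden structure in diffusion models, arXiv:2611.04043.

[9] K. Baliga, Learning a distribution can be exponentially easier than learning its score, arXiv:2612.27425.

[10] Gaussian-rate polynomial approximation for strongly log-concave measures, arXiv:2612.44755.

[11] B. Klartag, E. Putterman, Spectral monotonicity under Gaussian convolution, Ann. Fac. Sci. Toulouse Math. 32 (2023).

[12] M. Kearns, Efficient noise-tolerant learning from statistical queries, J. ACM 45 (1998).

[13] V. Feldman, C. Guzmán, S. Vempala, Statistical query algorithms for mean vector estimation and stochastic convex optimization, SODA, 2017.

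[14] I. Diakonikolas, D. M. Kane, A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, FOCS, 2017.

[15] G. Bourdaud, Y. Meyer, Fonctions qui opèrent sur les espaces de Sobolev, J. Funct. Anal. 97 (1991).

[16] P. Oswald, On the boundedness of the mapping $f\to|f|$ in Besov spaces, Comment. Math. Univ. Carolin. 33 (1992).

[17] A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, IEEE Trans. Inform. Theory 39 (1993).

[18] G. Ongie, R. Willett, D. Soudry, N. Srebro, A function space view of bounded norm infinite width ReLU nets: the multivariate case, ICLR, 2020.

[19] K. Gatmiry, J. Kelner, H. Lee, Learning mixtures of Gaussians using diffusion models, COLT, 2025.

[20] D. Bakry, I. Gentil, M. Ledoux, Analysis and Geometry of Markov Diffusion Operators, Springer, 2014.

[21] U. G. Haussmann, E. Pardoux, Time reversal of diffusions, Ann. Probab. 14 (1986).
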